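# The size of string classifiers with a margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** A string $p$ and a threshold $k$ classify a string $s$ according to whether $p$ and $s$ have a common subsequence of length $k$. Over $\sigma$ letters, the shortest equivalent classifier can have length of order $k^\sigma$. We show that a margin of any fixed factor $\alpha>1$ at the threshold replaces the exponent $\sigma$ by $\log_\alpha\sigma$, and that this exponent is correct up to an additive $O(\log\log\sigma)$. The same exponent governs the number of examples needed for learning. Under the Exponential Time Hypothesis, it also governs the logarithm of the time needed to find the best window-accumulated classifier. The upper bounds come from a polynomial-time algorithm that shortens any classifier. The lower bounds hold over fixed alphabets and come from a family of interleaved hash trees.

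## 1 Introduction

Optimal pattern discovery asks for a description that separates a positive set of strings from a negative one. Usually the description is a pattern contained in the positive strings, as in [2]. Higa, Inenaga, Bannai and Takeda [1] proposed to accept a string when it shares a long common subsequence with the classifier, possibly inside a window. Such a classifier may be a supersequence of the data, so its length has no evident bound. They proved that finding the best one is NP-hard, using an unbounded alphabet for the subsequence measures, and searched for it by branch and bound. This leaves open how long a classifier has to be, how much it can express, and what the search must cost.

For exact thresholds, the first two questions are answered by work on Simon's congruence. Every string has a subsequence of length at most $(k/\sigma+2)^\sigma$ with the same subsequences of length at most $k$ [4]. For fixed $\sigma$ there are $2^{\Theta(k^{\sigma-1}\log k)}$ inequivalent strings [3]. Bringmann and Chaudhury [5] gave optimal sketches of the corresponding size and showed that length $\Omega(k^\sigma)$ can be necessary. However, these lower bounds depend on telling a common subsequence of length $k$ from a slightly shorter one, which is of little use on noisy data. The learning bounds of [6] also concern exact containment. Recent approximation schemes [7, 8] concern the time to compare two given strings.

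In this paper we allow a classifier to be undecided on strings whose relatedness lies between $k/\alpha$ and $k$. We prove that the necessary length, and the size of the largest set of strings that can be labelled arbitrarily, are both
$$k^{\log_\alpha\sigma\,\pm\,O(\log\log\sigma)} .$$
We also give matching bounds on the cost of the search. To our knowledge, neither an upper bound below the exact one nor a lower bound of this kind was known for a fixed margin.

The upper bound combines multiplicative weights [10] with the familiar principle that a string cannot be irregular at every scale (see [7, 9]). The main difficulty is the lower bound. The usual alphabet reduction by substituting codewords (see [11]) is meant for strings of comparable length, whereas our classifiers are polynomially longer than the strings they reject. We start from tree hashing in the style of Wegman and Carter [12] and a nested version of set designs [13]. The new ingredient is the order in which keys and hash seeds are interleaved.

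## 2 Preliminaries

### 2.1 Notations

Let $\Sigma$ be an alphabet of size $\sigma\ge2$, and let $[n]=\{1,\dots,n\}$. We write $\log$ for $\log_2$. For a set $Z$ of positions of a string $p$, the subsequence at these positions is $p[Z]$.

We follow the notation of [1]. The length of a longest common subsequence of $p$ and $s$ is $lcseq(p,s)$. The maximum of $lcseq(p,t)$ over the substrings $t$ of $s$ with $|t|\le d$ is $wlcseq^d(p,s)$. For either measure $\delta$ and a real number $\kappa$, put
$$Re^\delta(p;\kappa)=\{s\in\Sigma^*\mid\delta(p,s)\ge\kappa\}.$$

An *alignment* of $p$ and $q$ is a set of pairs of positions that carry equal letters and increase in both coordinates. The *span* of a nonempty subset of an alignment is the smallest interval of $q$ containing its positions.

**Lemma 1.** *Fix $u$ disjoint intervals of $p$ and $v$ disjoint intervals of $q$ that cover the positions of an alignment. Group the aligned pairs by the two intervals containing them. There are at most $u+v$ nonempty groups, and their spans are disjoint.*

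*Proof.* Along the alignment neither interval index decreases, and one of them increases whenever the group changes. □

We use two standard consequences of the Exponential Time Hypothesis (ETH) [14, 15]. Minimum vertex cover on $D$ vertices cannot be solved in time $2^{o(D)}$. Neither can satisfiability of $D$ clauses, where each clause has at most three literals, on distinct variables, and each variable occurs at most three times. Both problems are NP-hard.

### 2.2 Margins

**Definition 1.** *Fix $\Sigma$, $\delta$ and a margin $\alpha>1$.*

- *$len(k)$ is the least $\ell$ such that for every $p$ there is a $p'$ with $|p'|\le\ell$ and*
$$Re^\delta(p;k)\subseteq Re^\delta(p';k/\alpha)\subseteq Re^\delta(p;k/\alpha).\tag{1}$$
- *A set $X\subseteq\Sigma^*$ is shattered if for every $Y\subseteq X$ there is a $p$ with $\delta(p,s)\ge k$ for $s\in Y$ and $\delta(p,s)<k/\alpha$ for $s\in X\setminus Y$. The largest size of a shattered set is $dim(k)$.*

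**Lemma 2.** $dim(k)\le len(k)\log(\sigma+1)$.

*Proof.* By (1), each subset of a shattered set $X$ equals $X\cap Re^\delta(p';k/\alpha)$ for some $p'$ of length at most $len(k)$. There are at most $(\sigma+1)^{len(k)}$ such strings. □

## 3 Finding Best String Classifiers with a Margin

### 3.1 Problem and Complexities

As in [1], the score of a language $\Lambda$ on finite sets $S,T$ is $f(|S\cap\Lambda|,|T\cap\Lambda|)$, where $f$ can be evaluated in constant time. We need no convexity assumption on $f$. The *margin score* of $p$ is the least score of a language $\Lambda$ with $Re^\delta(p;k)\subseteq\Lambda\subseteq Re^\delta(p;k/\alpha)$.

**Definition 2 (Finding best string classifier with margin $\alpha$).**

**Input:** Finite sets $S,T\subseteq\Sigma^*$ of total length $N$, a positive integer $k$, and the window length $d$ if $\delta=wlcseq^d$.

**Output:** A string $p'$ such that the score of $Re^\delta(p';k/\alpha)$ is at least the margin score of every $p\in\Sigma^*$.

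For $\alpha=1$ this is the problem of [1]. Our main result is the following.

**Theorem 1.** *For every $\alpha>1$ there is a constant $C$ such that the following holds for each fixed $\sigma\ge C$, with $e_\pm=\log_\alpha\sigma\pm C\log\log\sigma$.*

1. *Under $lcseq$, and under $wlcseq^d$ with $d\ge2k$, both $len(k)$ and $dim(k)$ lie between $k^{e_-}$ and $k^{e_+}$ for all large $k$.*
2. *Under either measure, the problem of Definition 2 can be solved in time $2^{O(k^{e_+})}N^{O(1)}$.*
3. *There is a score function for which the problem under $wlcseq^d$ cannot be solved in time $2^{O(k^{e_-})}N^{O(1)}$, unless ETH fails.*

It rests on two theorems, which are proved in Section 3.2 and Section 4.

**Theorem 2.** *Let $\alpha>1$, and let $L$ be the least positive integer with $\alpha^L\ge\sigma(L+1)e^{4\alpha}$. Given $p$ and $k$, one can compute in polynomial time a subsequence $p'$ of $p$, of length at most $4\sigma^2(kL)^{L+2}$, such that*
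$$\delta(p',s)\ge\min\{k,\delta(p,s)\}/\alpha$$
*for every string $s$, under $lcseq$ and under every $wlcseq^d$.*

**Theorem 3.** *Let $\alpha>1$ and let $r\ge2$ be an integer. There is an alphabet of size $O_\alpha(r^7\alpha^r)$ over which the following holds for all large $k$. There are strings $q_y$ $(y\in\mathcal Y)$ of a common length $n\in[k,2k]$, with $|\mathcal Y|\ge k^{r-1}$, and strings $p_Y$ $(Y\subseteq\mathcal Y)$ of length $n|Y|$, such that*

- *$q_y$ is a subsequence of $p_Y$ if $y\in Y$;*
- *$lcseq(p_Y,q_y)<k/\alpha$ if $y\notin Y$.*

*Each $q_y$ can be computed in time polynomial in $k$.*

Theorem 3 lets the strings $q_y$ take the place of the distinct letters in the covering reduction of [1]. We use the score function of that reduction: $f(x,x')=|T|-x'$ if $x=|S|$, and $f(x,x')=0$ otherwise.

**Theorem 4.** *Add one letter to the alphabet of Theorem 3. Under $wlcseq^d$, the problem of Definition 2 is NP-hard, and it cannot be solved in time $2^{o(k^{r-1})}N^{O(1)}$ unless ETH fails.*

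*Proof.* Given a graph on $D$ vertices, put $k=\lceil D^{1/(r-1)}\rceil$ and identify the vertices with elements of $\mathcal Y$. Let $\#$ be the new letter and $d=n+2k$. Let $S$ contain $q_y\#^dq_{y'}$ for each edge $yy'$, and let $T$ contain $t_y=\#^kq_y\#^k$ for each vertex $y$.

If $Y$ is a minimum vertex cover, then $p_Y$ has margin score at least $D-|Y|>0$. Hence the output language $Re^\delta(p';k/\alpha)$ contains $S$ and at most $|Y|$ strings of $T$.

No window of $q_y\#^dq_{y'}$ meets both $q_y$ and $q_{y'}$. So a subsequence of a window of length $\lceil k/\alpha\rceil\le k$ is a subsequence of $t_y$ or of $t_{y'}$, and each of these strings fits in one window. The accepted strings of $T$ therefore form a vertex cover, which is minimum. □

*Proof of Theorem 1.* In Theorem 2 we have $L=\log_\alpha\sigma+O_\alpha(\log\log\sigma)$, and $p'$ satisfies (1). Together with Lemma 2, this gives the upper bounds in part 1. Trying all strings up to the length bound of Theorem 2 gives part 2.

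Now take the largest $r$ for which the alphabet bound of Theorem 3 is below $\sigma$. Then $r=\log_\alpha\sigma-O_\alpha(\log\log\sigma)$. The strings $q_y$ are distinct and form a shattered set. With Lemma 2 this gives the lower bounds in part 1, and Theorem 4 gives part 3. □

*Remark 1.* The margin is needed in part 2. Consider the nested strings of [3, 5]. Put $r=\sigma-2\ge1$, and for $y\in\{0,\dots,m\}^r$ let
$$q_y=a_r^{y_r}\cdots a_1^{y_1}\,a_0\,a_1^{m-y_1}\cdots a_r^{m-y_r}.$$
A block of level $i$ consists of $m+1$ blocks of level $i-1$ separated by $a_i$. Let $p_Y$ be the block of level $r$ whose level-0 block number $y$ is $a_0$ for $y\in Y$ and empty otherwise. Then $q_y$ is a subsequence of $p_Y$ exactly when $y\in Y$. With $k=rm+1$, the proof of Theorem 4 excludes time $2^{o(k^{\sigma-2})}N^{O(1)}$ for $\alpha=1$ under ETH.

Without windows, for small margins, we obtain the exponent up to a constant factor. This holds even for perfectly separable data.

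**Theorem 5.** *Let $1<\alpha\le1.005$, let $\sigma$ be sufficiently large, and let $\delta=lcseq$. It is NP-hard to distinguish the following cases.*

- *Some $p$ has $S\subseteq Re^\delta(p;k)$ and $T\cap Re^\delta(p;k/\alpha)=\emptyset$.*
- *No language $Re^\delta(p';k/\alpha)$ contains $S$ and avoids $T$.*

*Unless ETH fails, this cannot be done in time $2^{O(k^{\eta})}N^{O(1)}$, where $\eta=(\log_\alpha\sigma)/150$.*

*Proof.* Take a formula with $D$ clauses of the form described in Section 2.1. By König's edge colouring theorem, its occurrences can be coloured $1,2,3$ so that no clause and no variable repeats a colour.

Write $\alpha=1+\varepsilon$ and put $\alpha_1=1/(1-100\varepsilon)$, so that $\ln\alpha_1\le140\ln\alpha$. Apply Theorem 3 with margin $\alpha_1$ and at most $(\sigma-6)/3$ letters. For large $\sigma$ we can take $r-1>\eta$. We obtain a string $q_y$ of length $n=O(D^{1/(r-1)})$ for each clause $y$.

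Put $k=9n$ and $\Delta=k-\lceil k/\alpha\rceil+1$. An integer is below $k/\alpha$ exactly when it is at most $k-\Delta$. For large $n$ we have $11\Delta\le100\varepsilon n\le n/2$, so $lcseq(p_Y,q_y)\le n-11\Delta$ for $y\notin Y$.

Give each colour $c$ its own copy of the alphabet, indicated by a superscript $(c)$, and a marker $a_c$. Add letters $\#_1,\#_2,\#_3$, and put $A_1=8n-\Delta$ and $A_2=7n+10\Delta$. The positive strings are:

- $\#_i^{A_i}\#_3^{k-A_i}$ for $i=1,2$;
- for each clause $y$, the concatenation $s_y$ of the blocks $a_c^{4n}q_y^{(c)}a_c^{4n}$ over its colours $c$, in decreasing order of $c$.

For colours $c<c'$ we define two kinds of *tests*.

1. The strings $uv$, where $u$ is $a_{c'}^n$ or some $q_{y'}^{(c')}$, and $v$ is $a_c^n$ or some $q_y^{(c)}$.
2. The strings $q_y^{(c)}q_{y'}^{(c')}$, where the occurrences $(y,c)$ and $(y',c')$ are complementary literals.

A test of kind $i$ becomes a negative string by inserting $\#_i^k$ in every gap and at both ends.

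Suppose that the formula has a satisfying assignment. Let $Y_c$ be the set of clauses whose literal of colour $c$ is true, and put
$$p=\#_1^{A_1}\#_2^{A_2}\#_3^{k}\prod_{c=1}^3a_c^{4n}p_{Y_c}^{(c)}a_c^{4n}.$$
Every positive string has relatedness at least $k$ to $p$. The tests of the two kinds have relatedness at most $n$ and $2n-11\Delta$, respectively. Hence every negative string has relatedness at most $k-\Delta$.

Conversely, suppose that $Re^\delta(p';k/\alpha)$ contains $S$ and avoids $T$. Then $p'$ has more than $A_i-\Delta$ copies of $\#_i$. So every test $t$ of kind $i$ has $lcseq(p',t)<k-A_i$, that is,
$$lcseq(p',t)<n+\Delta\ \ \text{(kind 1)},\qquad lcseq(p',t)<2n-10\Delta\ \ \text{(kind 2)}.\tag{2}$$

For each $y$, fix an alignment of $p'$ and $s_y$ of size greater than $9n-\Delta$. It matches at least $3n$ markers, and so at least $n$ markers of some colour $c$. For each other colour, (2) shows that fewer than $\Delta$ markers and fewer than $\Delta$ other letters are matched. Thus fewer than $5\Delta$ letters of the block of colour $c$ are unmatched. In particular, more than $n-5\Delta$ letters of $q_y^{(c)}$ are matched, with at least $n$ copies of $a_c$ on each side of them in $p'$. Select the occurrence $(y,c)$.

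Suppose that two selected occurrences $(y,c)$ and $(y',c')$ are complementary. Their colours differ, say $c<c'$. If a matched letter of $q_{y'}^{(c')}$ precedes one of $q_y^{(c)}$ in $p'$, then $a_{c'}^na_c^n$ is a subsequence of $p'$. Otherwise $lcseq(p',q_y^{(c)}q_{y'}^{(c')})>2n-10\Delta$. Both contradict (2). The selected literals are therefore consistent, and they satisfy the formula. □

### 3.2 Shortening a Classifier

We now prove Theorem 2. Put $K=kL$. The choice of $L$ gives $L\ge2$ and
$$(\sigma(L+1))^{-1/L}\ge\alpha^{-1}e^{4\alpha/L}\ge1/\alpha+4/L.\tag{3}$$
We first find a short subsequence that serves an average position.

**Lemma 3.** *Let $\mu$ be a positive probability distribution on the positions of $p$. There are a set $P$ of at most $(\sigma+1)K^L$ positions and numbers $\pi(z)\in[0,1]$ such that*

1. $\sum_z\mu(z)\pi(z)\ge1/\alpha+3/L$;
2. $lcseq(p[P],p[Z])\ge\sum_{z\in Z}(\pi(z)-1/L)$ *for every set $Z$ of at most $k$ positions.*

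*Proof.* Lay out the positions in order as intervals of lengths $\mu(z)$ that partition $[0,1)$. A *$j$-cell* is an interval $[iK^{-j},(i+1)K^{-j})$. Let $\tau(z)$ be the least $j\in[L]$ such that $z$ is contained in no $j$-cell, and let $\tau(z)=\infty$ if there is none. The *label* of $z$ is $(p[z],\tau(z))$.

Put into $P$ all positions with $\tau(z)\le L$. There are fewer than $K^L$ of them, since each has a multiple of $K^{-L}$ in its interior. For each $L$-cell and each letter, add one position with that letter contained in the cell, if one exists.

Let $U$ be uniform in $[0,1)$, let $U_1,U_2,\dots$ be its digits in base $K$, and let $A$ be the label of the position containing $U$. The $(j-1)$-cell of $U$ consists of $K$ $j$-cells. Let $\varphi_j$ be the fraction of them that meet a position with label $A$. Given $A,U_1,\dots,U_{j-1}$, the digit $U_j$ has at most $\varphi_jK$ possible values. The chain rule for entropy gives
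$$L\ln K=H(U_1,\dots,U_L)\le\ln(\sigma(L+1))+\sum_{j=1}^L\mathbb E\ln(\varphi_jK).$$
By Jensen's inequality and (3), we get $\frac1L\sum_j\mathbb E\varphi_j\ge1/\alpha+4/L$.

If $\tau(z)>j$, then $\varphi_j$ is constant on $z$, and we let $\pi_j(z)$ be its value. Put $\pi_j(z)=1$ if $\tau(z)<j$, and $\pi_j(z)=0$ if $\tau(z)=j$. Let $\pi(z)=\frac1L\sum_j\pi_j(z)$. At every point of $[0,1)$ we have $\pi_j\ge\varphi_j$ for all but at most one $j$. This proves property 1.

For property 2, fix $j$ and move the positions of $Z$ as follows. Those with $\tau(z)<j$ stay, and those with $\tau(z)=j$ are dropped. Let $z_1<z_2<\cdots$ be the remaining positions of $Z$ in one $(j-1)$-cell. Choose $o$ uniformly from $\{0,\dots,K-k\}$. If the $(o+i)$-th $j$-cell of this cell contains a position with the label of $z_i$, then it contains one from $P$, and we move $z_i$ there. Otherwise we drop $z_i$.

The index $o+i$ is uniform on all but $k-1$ of the $K$ indices. Hence $z_i$ survives with probability at least $\pi_j(z_i)-k/K=\pi_j(z_i)-1/L$. Moved positions remain in their $(j-1)$-cells and keep their order. A position that stays cannot lie between two positions contained in the same $(j-1)$-cell. So the survivors form a common subsequence of $p[Z]$ and $p[P]$. Taking expectations and averaging over $j$ proves property 2. □

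*Proof of Theorem 2.* We may assume that $p$ is nonempty. First keep only the positions at which the leftmost embedding of some nonempty string of length at most $k$ ends. This preserves all subsequences of length at most $k$ and leaves $n<(\sigma+1)^k$ positions.

This step takes polynomial time. As in [16], let $\lambda(z)$ be the least length of a string whose leftmost embedding ends at $z$. Then $\lambda(0)=0$ and $\lambda(z)=1+\min_{z^-\le z'<z}\lambda(z')$, where $z^-$ is the previous occurrence of $p[z]$, or $0$ if there is none.

If $n\le K^L$, output the remaining string. Otherwise give each position weight 1 and perform $R=\lceil L^2\ln(n+1)\rceil$ rounds. In round $t$, apply Lemma 3 to the normalized weights to obtain $P_t$ and $\pi^{(t)}$, and multiply the weight of each $z$ by $1-\pi^{(t)}(z)/L$.

The final total weight is at most $n\exp(-\frac RL(\frac1\alpha+\frac3L))$. Since $\ln(1-x)\ge-x-x^2$ on $[0,1/2]$, the final weight of $z$ is at least $\exp(-\frac1L\sum_t\pi^{(t)}(z)-\frac R{L^2})$. Comparing the two bounds gives, for every $z$,
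$$\frac1R\sum_t\pi^{(t)}(z)\ge\frac1\alpha+\frac2L-\frac{L\ln n}R\ge\frac1\alpha+\frac1L.$$

Output $p'=p[P_1\cup\dots\cup P_R]$. Averaging property 2 over the rounds shows that $lcseq(p',q)\ge|q|/\alpha$ for every subsequence $q$ of $p$ with $|q|\le k$. Apply this to a common subsequence, of length $\min\{k,\delta(p,s)\}$, of $p$ and $s$ or of $p$ and the best window of $s$. This gives the claimed inequality.

Finally, $R\le2\sigma kL^2$, so $|p'|\le4\sigma^2(kL)^{L+2}$. Since $K^L<n$, the number of cells, the number of rounds and the bit lengths of the weights are polynomial in $n$. □

## 4 Constructing Shattered Sets over a Fixed Alphabet

This section proves Theorem 3. The string $q_y$ lists the hash values of a key $y$ under all choices of seeds, and $p_Y$ interleaves these lists. A long classifier can imitate $q_y$ if it switches between wrong hash inputs more often than $q_y$ runs through the corresponding seeds. We arrange the interleaving so that this happens at no node of the hash trees, once the earlier symbols of the key are correct.

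### 4.1 The Alphabet

The following parameters depend only on $\alpha$ and $r$. Put
$$\lambda=\frac r{\alpha(r+1)},\qquad\gamma=\frac1{6\alpha r},\qquad\beta=6r^2,$$
so that $\lambda+3\gamma\le1/\alpha$. Let $b$ be the least power of two with $b\ge2\beta+2$, and let $B=2rb$. Let $Q\ge b$ be the least power of two with
$$16rBb\,(\log Q)/Q\le\gamma.\tag{4}$$
Put $X=(\mathbb F_Q^2)^B$ and $w=\lceil\gamma^{-2}\ln(r|X|^{r+1})\rceil$. Then $w=O_\alpha(r^7)$.

**Lemma 4.** *There is an alphabet of size at most $e(w+r)\alpha^r$ with subsets $\Gamma(x)$, one for each sequence $x$ over $X$ of length at most $r$, such that*

1. *$\Gamma(x)\subseteq\Gamma(x')$ if $x'$ is a prefix of $x$;*
2. *$|\Gamma(x)|=w$ for $x\in X^r$;*
3. *$|\Gamma(x)\cap\Gamma(x')|\le(\lambda+\gamma)w$ if $x\in X^r$ and $x'$ is not a prefix of $x$.*

*Proof.* Put $w_r=w$ and $w_{i-1}=\lceil w_i/\lambda\rceil$. Then $w_0\le(w+r)\lambda^{-r}\le e(w+r)\alpha^r$. Assign an alphabet of size $w_0$ to the empty sequence. To each sequence of length $i\ge1$, independently assign a uniformly random $w_i$-subset of the set of its prefix of length $i-1$.

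By property 1, it suffices to check property 3 when $x'$ first differs from $x$ in its last entry. There are at most $r|X|^{r+1}$ such pairs. Given the sets of all prefixes of $x$, the size of the intersection is hypergeometric, with $w$ draws and mean at most $\lambda w$. It exceeds its mean by $\gamma w$ with probability at most $e^{-2\gamma^2w}$ [17]. The union bound is less than 1. □

### 4.2 The Strings

From now on, asymptotic notation refers to $k\to\infty$ with $\alpha$ and $r$ fixed. Let $h$ be the largest integer such that $m=rBb^h\le\sqrt{\log k}$. Put
$$M=\lceil k^{(r-1)/(\beta m)}\rceil,\qquad\mathcal Y=[M^\beta]^m,\qquad D=|\mathcal Y|.$$
Then $m=\Theta(\sqrt{\log k})$, $\log M=\Theta(m)$, and $k^{r-1}\le D\le2^{\beta m}k^{r-1}=k^{r-1+o(1)}$.

**Trees.** For $0\le j\le h$, partition $[m]$ into consecutive intervals of length $b^j$, called the *nodes of height $j$*. Under inclusion they form $rB$ complete $b$-ary trees. Also partition $[m]$ into $r$ consecutive *segments*, each consisting of $B$ trees. Write $\mathrm{end}(I)$ for the largest element of a node or segment $I$. A node of height $j\ge1$ has a *seed*, which ranges over the field with $Q_j=Qb^{3(h-j)}$ elements.

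**Addresses.** Put $m'=m+b^{h+1}$, so that $m'\le2m$. An *address* consists of records $1,\dots,m'$, followed by a repetition number in $[R]$ and an index in $[w]$. The integer $R$ is chosen below. Record $t$ contains:

- a key symbol $y_t\in[M^\beta]$, if $t\le m$;
- a filler digit in $[M]$;
- the seed of every node $I$, of any height $j\ge1$, with $\mathrm{end}(I)+b^{j+1}=t$.

All combinations of values occur. Addresses are ordered lexicographically, with record 1 the most significant. The *key* of an address is $y=(y_1,\dots,y_m)$.

**Letters.** An address gives each node an *output*, encoded as a bit string whose length depends only on the height. The output of the leaf $\{t\}$ is $y_t$. The *input* of a node of height $j\ge1$ is the concatenation of the outputs of its children. Let $\ell_j$ be its length, and read it as a polynomial $g$ over $\mathbb F_2$ of degree less than $\ell_j$. If the seed of the node is $\xi$, its output is $(\xi,g(\xi))\in\mathbb F_{Q_j}^2$.

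Let $x_i\in X$ list the outputs of the $B$ roots in segment $i$. If the index of the address is $\iota$, then its letter is the $\iota$-th element of $\Gamma(x_1,\dots,x_r)$.

The string $p_Y$ lists the letters of all addresses with key in $Y$, in order. Put $q_y=p_{\{y\}}$. Clearly $q_y$ is a subsequence of $p_Y$ when $y\in Y$.

The placement of the seeds gives two facts, by induction on the height.

- **(F1)** The input of a node $I$ of height $j$ depends only on the first $c(I)=\mathrm{end}(I)+b^j$ records.
- **(F2)** The sequence $(x_1,\dots,x_i)$ depends only on the first $c_i=\mathrm{end}(\text{segment }i)+b^{h+1}$ records.

**Length.** Let $G(t)$ be the number of ways to choose the fillers and seeds in the first $t$ records. There are at most $m$ seeds, and each has $O(m^3)\le M$ values. Hence $G(m')\le M^{3m}=D^{1/(2r^2)}$. Put $W=M^{\beta(B+b)b^h}=D^{1/r+1/(2r^2)}$. Then
$$G(m')\,W\le D^{(r+1)/r^2}=k^{1-1/r^2+o(1)}=o(k).\tag{5}$$
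Choose $R=\lceil k/(wG(m'))\rceil$. The length of $q_y$ is $n=wRG(m')$, and $k\le n\le k+o(k)$. The sets $\Gamma(x)$ form a table of constant size, so $q_y$ can be computed in polynomial time.

### 4.3 Bounding the Common Subsequences

*Proof of Theorem 3.* It remains to bound the size of an alignment of $p_Y$ and $q_y$ when $y\notin Y$. A *$t$-block* of either string is a maximal interval on which the first $t$ records are constant. The string $q_y$ has $G(t)$ such blocks, each of length $n/G(t)$.

An aligned pair joins an address with key $y$ to an address with some key $y'\ne y$. Let $t^*$ be the first index at which the keys differ, and let $i$ be the segment containing $t^*$. If the two addresses have different values of $x_i$, *charge the pair to segment $i$*. Otherwise their outputs agree at the root above $t^*$ and differ at the leaf $\{t^*\}$. In this case, *charge the pair to the lowest node* above $t^*$ at which the outputs agree. The two inputs of that node differ.

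**Pairs charged to a node.** Fix a node $I$ of height $j$, and put $c=c(I)$. Group the pairs charged to $I$ by their $c$-blocks in the two strings.

In each of these pairs, $y'$ agrees with $y$ before $I$. So at most $2b^j$ key symbols in the first $c$ records are free, and at most $G(c)M^{2\beta b^j}$ blocks of $p_Y$ occur. By Lemma 1 there are at most $2G(c)M^{2\beta b^j}$ groups, and their spans are disjoint.

Within a group the two inputs of $I$ are fixed, by (F1), and they are distinct. Since the outputs agree, the two addresses have the same seed at $I$, and this seed is a root of the difference of the two polynomials. The seed therefore belongs to a fixed set of fewer than $\ell_j$ values.

This seed lies in record $a=\mathrm{end}(I)+b^{j+1}$, so it takes each value equally often in every $(a-1)$-block of $q_y$. A span $J$ consists of complete $(a-1)$-blocks and at most two incomplete ones. Its group therefore has at most
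$$\frac{\ell_j}{Q_j}|J|+\frac{2n}{G(a-1)}$$
pairs. Counting fillers and using $b\ge2\beta+2$, we get
$$G(a-1)\ge G(c)M^{(b-1)b^j-1}\ge G(c)M^{2\beta b^j+1}.$$
Summing over the groups, at most $(\ell_j/Q_j+4/M)\,n$ pairs are charged to $I$.

We now sum over the nodes. The terms $4/M$ add up to at most $4m/M=o(1)$. At height 1 there are at most $m$ nodes, with $\ell_1=O(m)$ and $Q_1=\Omega(m^3)$, so their terms $\ell_1/Q_1$ also add up to $o(1)$. At height $j=h-u\ge2$ there are $rBb^u$ nodes, and $\ell_j=2b\log Q_{j-1}\le8b(u+1)\log Q$. By (4), their terms add up to at most
$$8rBb\,\frac{\log Q}Q\sum_{u\ge0}(u+1)b^{-2u}\le\gamma.$$
Thus at most $(\gamma+o(1))n$ pairs are charged to nodes.

**Pairs charged to segments.** Group the pairs charged to segment $i$ by their $c_i$-blocks. Here $y'$ agrees with $y$ before segment $i$, which leaves at most $(B+b)b^h$ free key symbols in the first $c_i$ records. By Lemma 1 there are at most $2G(m')W$ groups for each $i$.

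The spans are disjoint even for different values of $i$. Indeed, if a $c_i$-block of $p_Y$ occurs for segment $i$, then all its keys first differ from $y$ in segment $i$. So the blocks of $p_Y$ that occur for different segments are disjoint intervals, and the alignment preserves their order.

Fix a group for segment $i$, with span $J$. By (F2), its block in $p_Y$ has a fixed sequence $x'=(x'_1,\dots,x'_i)$, and all letters of that block lie in $\Gamma(x')$. Its block in $q_y$ has a fixed value $x_i\ne x'_i$. Apart from fewer than $2w$ positions, $J$ consists of complete listings of sets $\Gamma(x)$, where $x\in X^r$ and $x'$ is not a prefix of $x$. By Lemma 4, the group has at most $(\lambda+\gamma)|J|+2w$ pairs.

Summing over all groups and using (5), the number of pairs charged to segments is at most
$$(\lambda+\gamma)n+4rw\,G(m')W=(\lambda+\gamma+o(1))n.$$

Altogether, $lcseq(p_Y,q_y)\le(\lambda+2\gamma+o(1))k$. This is less than $k/\alpha$ for all large $k$. □

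### 4.4 Small Alphabets

Polynomially large shattered sets also exist over the DNA alphabet.

**Theorem 6.** *There are constants $\alpha>1$ and $c>0$ such that, over three letters and under $lcseq$, we have $dim(k)\ge k^c$ for infinitely many $k$.*

*Proof.* Let $E$ replace each letter by a string of length $\ell$. Suppose that $lcseq(J,E(a'))\le(1-\theta)|J|+\kappa$ whenever $a\ne a'$ and $J$ is a substring of $E(a)$. We claim that
$$|E(q)|-lcseq(E(p),E(q))\ge\theta\ell\,(|q|-lcseq(p,q))-\kappa(|p|+|q|).\tag{6}$$

Group an optimal alignment by codewords, and let $v$ be the number of pairs that join codewords of equal letters. These pairs form a bipartite multigraph of degree at most $\ell$ on the positions of $p$ and $q$. By König's theorem it has a matching of size at least $v/\ell$, and this matching is an alignment of $p$ and $q$. Thus $v\le\ell\cdot lcseq(p,q)$. By Lemma 1, the other groups contain at most $(1-\theta)(\ell|q|-v)+\kappa(|p|+|q|)$ pairs. This proves (6).

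Start from Theorem 3 with $\alpha=r=2$. Put $D=|\mathcal Y|$ and $R=D^2$. While the alphabet has more than four letters, let $2u$ be the largest even number below its size. Assign to the letters distinct $u$-subsets of a new alphabet of size $2u$, which is possible since $\binom{2u}u\ge2u+2$. Replace each letter by $R$ copies of a listing of its subset. Here $\ell=uR$, $\theta=1/u$ and $\kappa=1$.

Finally, replace the four letters by
$$(01)^{3R^2},\quad(02)^{3R^2},\quad(12)^{3R^2},\quad(0^R1^R2^R)^{2R}.$$
Here we may take $\ell=6R^2$, $\theta=1/3$ and $\kappa=3R$. If $E(a')$ is one of the first three words, it omits a letter that fills at least $|J|/3-R$ positions of $J$. If it is the fourth, a common subsequence has at most $6R$ runs, and a run of length $i$ spans at least $2i-1$ positions of the alternating string $J$.

At every step $|p_Y|\le D|q_y|$ and $\kappa D/\ell\to0$. The number of steps is constant. So by (6), a constant fraction of $q_y$ is unmatched in every alignment with $p_Y$ when $y\notin Y$. The final length of $q_y$ is $D^{O(1)}$, and we take it as the threshold. □

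## 5 Discussions

Higa et al. [1] expected their classifiers to gain power from being allowed to be supersequences of the data. Theorem 1 measures how much of this power remains when small differences in relatedness are ignored. For a fixed margin, multiplying the alphabet size by $\alpha$ raises the exponent of $k$ by about one.

The same exponent answers two further questions. First, suppose that the examples are separable with margin $\alpha$. Then $O(len(k)\log\sigma)$ examples suffice to learn with constant error, by a union bound over short classifiers. The uniform distribution on a shattered set shows that $\Omega(dim(k))$ are necessary. Second, consider a summary of $p$ from which one can tell $lcseq(p,s)\ge k$ from $lcseq(p,s)<k/\alpha$ for any later query $s$. Theorem 2 supplies such a summary, and any summary needs $\Omega(dim(k))$ bits in the worst case. This is the approximate counterpart of the sketching theorem of [5]. Theorem 2 also applies to growing alphabets. For $\sigma=k^{O(1)}$ and fixed $\alpha$ it gives length $k^{O(\log k)}$.

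The results are asymptotic, and we do not claim that the exhaustive search is practical. Three questions remain open: whether the term $O(\log\log\sigma)$ can be removed, whether the factor $150$ in Theorem 5 can be replaced by $1+o(1)$, and whether Theorem 6 holds over two letters.

## References

1. Higa, Y., Inenaga, S., Bannai, H., Takeda, M.: A new family of string classifiers based on local relatedness. In: Proc. Discovery Science (DS 2006). Springer-Verlag (2006)
2. Hirao, M., Hoshino, H., Shinohara, A., Takeda, M., Arikawa, S.: A practical algorithm to find the best subsequence patterns. *Theoretical Computer Science* **292**(2) (2003) 465–479
3. Karandikar, P., Kufleitner, M., Schnoebelen, Ph.: On the index of Simon's congruence for piecewise testability. *Information Processing Letters* **115** (2015) 515–519
4. Karandikar, P., Schnoebelen, Ph.: The height of piecewise-testable languages and the complexity of the logic of subwords. *Logical Methods in Computer Science* **15**(2) (2019)
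5. Bringmann, K., Chaudhury, B.R.: Sketching, streaming, and fine-grained complexity of (weighted) LCS. In: Proc. FSTTCS (2018). arXiv:1810.01238
6. DiCicco, M., Reichman, D.: The learning and communication complexity of subsequence containment. arXiv:2112.13399
7. Mao, X., Rubinstein, A.: Approximation schemes for edit distance and LCS in quasi-strongly subquadratic time. arXiv:2603.29702 (2026)
8. OpenAI: An almost-linear approximation scheme for edit distance. Preprint, github.com/openai/math (2026)
9. Axenovich, M., Person, Y., Puzynina, S.: A regularity lemma and twins in words. *Journal of Combinatorial Theory, Series A* **120** (2013) 733–743
10. Arora, S., Hazan, E., Kale, S.: The multiplicative weights update method: a meta-algorithm and applications. *Theory of Computing* **8** (2012) 121–164
11. Andoni, A., Krauthgamer, R., Onak, K.: Polylogarithmic approximation for edit distance and the asymmetric query complexity. In: Proc. FOCS (2010). arXiv:1005.4033
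12. Wegman, M.N., Carter, J.L.: New hash functions and their use in authentication and set equality. *Journal of Computer and System Sciences* **22** (1981) 265–279
13. Nisan, N., Wigderson, A.: Hardness vs randomness. *Journal of Computer and System Sciences* **49** (1994) 149–167
14. Impagliazzo, R., Paturi, R., Zane, F.: Which problems have strongly exponential complexity? *Journal of Computer and System Sciences* **63** (2001) 512–530
15. Tovey, C.A.: A simplified NP-complete satisfiability problem. *Discrete Applied Mathematics* **8** (1984) 85–89
16. Fleischer, L., Kufleitner, M.: Testing Simon's congruence. In: Proc. MFCS (2018). arXiv:1804.10459
17. Hoeffding, W.: Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* **58** (1963) 13–30
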